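\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newcommand{\AoI}{\mathsf{AoI}}
\newcommand{\GE}{\mathsf{GE}}
\newcommand{\MDS}{\mathsf{MDS}}
\newcommand{\BEP}{\mathsf{BEP}}
\newcommand{\Unc}{\mathsf{Uncoded}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{A Short Proof of the Coding Gain for Age of Information in a Multi-source Erasure System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $K$ sources whose updates are sent in round-robin order, without feedback, over a fixed stationary Gilbert--Elliott ($\GE$) channel with $\alpha+\beta>0$ and packet erasure probability $\cP<1$. Singhvi and Mankar gave a many-source expression for the average age of information ($\AoI$) when a systematic $(n,k)$ maximum distance separable ($\MDS$) code is applied across the sources. Their main theorem says that, as $n$ grows, the rate minimizing this expression tends to $1-\cP$ and the gain over uncoded transmission tends to $1+\cP$. We prove the theorem, with error $O(n^{-1/3})$, from one application of Chebyshev's inequality and one chain of inequalities. If the channel is aperiodic and the integer number $K/k$ of blocks per round also grows, we obtain the same limits for the actual time-average age, normalized by $K$.
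\end{abstract}

\section{Introduction}
When many sensors share one link, each must wait a long time for its turn, and a single erased packet leaves the receiver with stale data for another whole round. The \emph{age of information} ($\AoI$) measures this staleness; see \cite{survey} for background. An erasure code across the sensors repairs most losses before the next round, but its parity packets make every round longer. Singhvi and Mankar \cite{SM} identified the best balance for long $\MDS$ codes on a $\GE$ channel \cite{gilbert,elliott} with erasure probability $\cP$. In their many-source approximation, the rate should approach $1-\cP$, and the age then improves by a factor approaching $1+\cP$. This paper gives a short proof of that result.

{\em Related Works}: The only earlier derivation that we know is the one in \cite{SM}. It finds the distribution and the first two moments of the time between deliveries, and replaces the number of erasures in a block by a Gaussian variable. It then optimizes over three ranges of rates, with a separate approximation of the Gaussian distribution function in each. It also takes erasures at different times to be uncorrelated, which is not true of a general $\GE$ channel; see \eqref{eq:cov}.

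For one source and a memoryless channel, Yates, Najm, Soljanin and Zhong \cite{YNSZ} computed the age under fixed redundancy. They bounded the optimal age from above by backing off slightly from capacity and applying a tail bound. We use the same standard idea to exhibit a good code, and our formula \eqref{eq:age} is an analogue, with channel memory, of their equation (23). Najm, Telatar and Nasser \cite{NTN} integrated the age over fixed periods while tracking the number of failures since the last success, and we borrow that bookkeeping. Farazi, Klein and Brown \cite{FKB} analyzed round-robin updating with packet errors. Guan and Xu \cite{GX} studied how $\GE$ memory affects the age of one source. The variance computation in Section~III is standard, and appears for on--off channels in \cite{Guo}.

{\em Contributions}: We prove Theorem~2 and Corollary~3 of \cite{SM}, with $O(n^{-1/3})$ in place of $o(1)$, for every fixed stationary $\GE$ channel with $\alpha+\beta>0$ and $\cP<1$. The proof rests on the observation that the normalized reciprocal $G$ of the age never exceeds the coding rate. A rate just below $1-\cP$ makes $G$ nearly $1-\cP$, while rates noticeably above $1-\cP$ lose a constant factor. At the optimum, therefore,
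\[
1-\cP-o(1)\le G\le k/n\le 1-\cP+o(1),
\]
which determines the age and the rate together. The block error probability never has to be estimated inside its transition window.

The whole proof consists of Section~III and the paragraph preceding Theorem~\ref{thm:main}. The rest of the paper is supplementary. For aperiodic channels and many blocks per round, we derive the age expression that \cite{SM} optimizes, without assuming independent erasures, and transfer the result to the actual age (Theorem~\ref{thm:age} and Corollary~\ref{cor:actual}). For aperiodic channels with $\cP>0$, we also check that the optimal rate and gain in \cite{SM} approach their limits from below (Corollary~\ref{cor:sign}). Only this last check uses a central limit theorem.

\section{System Model}
We use the model of \cite{SM}. An aggregator serves sources $0,\dots,K-1$ cyclically and receives no feedback. A packet occupies $\ell$ time slots, and each update is generated when its transmission begins. Let $u_i(t)$ be the generation time of the newest update of source $i$ delivered by time $t$. The average $\AoI$ of this source is
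\[
\Delta_i=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\big(t-u_i(t)\big)\,dt .
\]

\subsection{Uncoded Status-update System}
Each update is sent once. It is delivered after $\ell$ slots unless it is erased, in which case it is lost.

\subsection{Coded Status-update System}
Here $K=\lambda k$ for a positive integer $\lambda$. Each group of $k$ updates is followed by the $n-k$ parity packets of a systematic $(n,k)$-$\MDS$ code over a sufficiently large alphabet. A round consists of $\lambda$ such blocks and lasts
\[
L=\lambda n\ell=K\ell\, n/k
\]
slots. Source $i$ occupies position $r=1+(i\bmod k)$ of its block. An unerased update is delivered after $\ell$ slots. An erased update is delivered at the end of its block if at least $k$ packets of that block arrive, and is \emph{lost} otherwise. The uncoded system is the case $n=k=1$.

\section{Channel Model and Block Error Probability}
The channel is used once per packet. Its state $\sS_t\in\{0,1\}$ is a stationary Markov chain that moves from $0$ to $1$ with probability $\alpha$ and from $1$ to $0$ with probability $\beta$. Given the states, the erasure indicators $\sE_t$ are independent, with means $\epsilon_{\sS_t}$. Put
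\begin{align*}
\pi&=\frac{\alpha}{\alpha+\beta}, & \rho&=1-\alpha-\beta,\\
\cP&=(1-\pi)\epsilon_0+\pi\epsilon_1, & C&=1-\cP .
\end{align*}
Throughout, we assume $\alpha+\beta>0$, so that $\cP$ is defined, and $\cP<1$, so that some packets arrive. Thus $-1\le\rho<1$. We call the channel \emph{aperiodic} if $|\rho|<1$, which excludes only $\alpha=\beta=1$. Implied constants, and the meaning of ``large'', depend only on the four channel parameters.

Let $\cF_t$ be the history of states and erasures up to use $t$. Iterating $\EE[\sS_{t+1}\mid\cF_t]=\alpha+\rho\sS_t$ gives, for $g\ge1$,
\begin{equation}\label{eq:state}
\EE[\sS_{t+g}\mid\cF_t]-\pi=\rho^g(\sS_t-\pi).
\end{equation}
Hence, with $v=\pi(1-\pi)(\epsilon_1-\epsilon_0)^2$,
\begin{equation}\label{eq:cov}
\Cov(\sE_t,\sE_{t+g})=(\epsilon_1-\epsilon_0)^2\Cov(\sS_t,\sS_{t+g})=v\rho^g .
\end{equation}
The number $N_n=\sum_{t=1}^n(1-\sE_t)$ of packets received in $n$ uses has mean $nC$. Since the partial sums of $\sum_g\rho^g$ are bounded,
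\begin{equation}\label{eq:var}
\Var N_n=n\cP C+2v\sum_{t=1}^{n-1}\sum_{g=1}^{t}\rho^g=O(n).
\end{equation}
Set $\eta=n^{-1/3}$. Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\Pr\big(|N_n-nC|\ge n\eta\big)=O\Big(\frac1{n\eta^2}\Big)=O(\eta).
\end{equation}

The block error probability is $\BEP_{\MDS}(n,k)=\Pr(N_n<k)$, and the update in position $r$ is lost with probability
\[
q_r=\Pr(\sE_r=1,\ N_n<k).
\]
The loss probability used in \cite{SM} is instead
\[
\tilde q=\cP\,\BEP_{\MDS}(n-1,k)=\cP\Pr(N_{n-1}<k).
\]
The two agree when erasures are independent, but not in general. We treat both at once. As $N_{n-1}\le N_n\le N_{n-1}+1$, either choice $q\in\{q_r,\tilde q\}$ satisfies $0\le q\le\cP$ and
\[
\cP-\Pr(N_n\ge k)\le q\le\Pr(N_n\le k).
\]
Together with \eqref{eq:cheb}, this proves the following lemma.

\begin{lemma}\label{lem:threshold}
Let $q$ be $q_r$ or $\tilde q$. Uniformly in $1\le r\le k\le n$,
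\[
q=\begin{cases}
O(\eta)&\text{if }k/n\le C-\eta,\\
\cP-O(\eta)&\text{if }k/n\ge C+\eta.
\end{cases}
\]
\end{lemma}

\section{Analysis of Average $\AoI$}
The main theorem of \cite{SM} concerns the many-source expressions
\begin{align}
\Delta_{\Unc}&=\frac{K\ell}{2}\cdot\frac{1+\cP}{1-\cP},\label{eq:unc}\\
\Delta_{\MDS}(k,n)&=\frac{K\ell}{2}\cdot\frac nk\cdot\frac{1+q}{1-q},\label{eq:mds}
\end{align}
with $q=\tilde q$. We first relate these expressions to $\Delta_i$. A reader who wants only the main theorem can go directly to Section~\ref{sec:opt}.

Assume for now that the channel is aperiodic. Fix a source, let $q=q_r$, and choose the time origin so that its $j$-th update is generated at time $jL$. We let $j$ run over all integers, which does not affect the age after the first delivery. Let $Z_j$ be the length of the run of lost updates ending with update $j$, so that $Z_j=0$ if this update is delivered.

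Consider an event determined by the channel from use $t+g$ onward. Its probability given $\cF_t$ is $a_0+(a_1-a_0)\EE[\sS_{t+g}\mid\cF_t]$, where $a_s$ is its probability when $\sS_{t+g}=s$. By \eqref{eq:state}, this is within $|\rho|^g$ of its unconditional probability. In particular, the channel process is mixing.

From the last use in one block of our source to the first use in its next block, the distance is $(\lambda-1)n+1\ge\lambda$. So, whatever happened to the earlier updates, an update is lost with probability within $\gamma=|\rho|^\lambda$ of $q$. Therefore
\[
\max\{q-\gamma,0\}^m\le\Pr(Z_j\ge m)\le(q+\gamma)^m .
\]
Take $\lambda$ so large that $\gamma\le C/2$. Then $q+\gamma\le1-C/2$, and summing over $m\ge1$ gives
\begin{equation}\label{eq:run}
\EE Z_j=\frac q{1-q}+O(\gamma).
\end{equation}

Let $D_j\in[\ell,n\ell]$ be the time from the generation of update $j$ to its delivery or, if it is lost, to the end of its block. The age at time $jL+s$ equals $s+L(1+Z_{j-1})$ for $0\le s<D_j$, and $s+LZ_j$ for $D_j\le s<L$. Its average over the round is thus
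\[
L\big(\tfrac12+Z_j\big)+D_jW_j,\qquad W_j=1+Z_{j-1}-Z_j .
\]
Here $W_j\ge0$, and $\EE W_j=1$ by stationarity, so $d=\EE[D_jW_j]$ lies in $[\ell,n\ell]$. The round averages are stationary and integrable, and they are ergodic because the channel is mixing. By the ergodic theorem, their running mean converges almost surely to their expectation. With \eqref{eq:run}, this gives
\begin{equation}\label{eq:age}
\Delta_i=L\left(\frac{1+q}{2(1-q)}+O(|\rho|^\lambda)\right)+d .
\end{equation}

\subsection{Analysis for the Uncoded System}
For $n=k=1$ we have $\lambda=K$, $q=\cP$ and $d=\ell$. Substituting in \eqref{eq:age} yields the next lemma.

\begin{lemma}\label{lem:unc}
For an aperiodic channel and large $K$, every source of the uncoded system almost surely has
\[
\Delta_i=\Delta_{\Unc}\big(1+O(1/K)\big).
\]
\end{lemma}

\subsection{Analysis for the $(n,k)$-$\MDS$ Coded System}
The main term of \eqref{eq:age} is $\Delta_{\MDS}(k,n)\ge L/2$, while $d\le L/\lambda$. We have therefore proved the following.

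\begin{theorem}\label{thm:age}
For an aperiodic channel and $K=\lambda k$ with $\lambda$ large, every source of the coded system almost surely has
\[
\Delta_i=\Delta_{\MDS}(k,n)\big(1+O(1/\lambda)\big),
\]
where $q=q_r$ in \eqref{eq:mds}. The error is uniform in $n$, $k$ and $i$.
\end{theorem}

When $\rho=0$, the error term in \eqref{eq:age} vanishes, and independence gives $d=\ell+(\cP-q)(n-r)\ell/(1-q)$. This differs from the lower-order terms in \cite[Theorem~1]{SM}, whose area formula resets the age to $\ell$ even after a delayed recovery. Those terms are dropped in \cite{SM} before the optimization, and play no part below.

\subsection{Analysis of $\Delta_{\MDS}(k,n)$}\label{sec:opt}
We no longer assume aperiodicity. Let $\sK(n)$ be any minimizer of \eqref{eq:mds} over $1\le k\le n$. Equivalently, $\sK(n)$ maximizes
\[
G(k)=\frac{K\ell}{2\Delta_{\MDS}(k,n)}=\frac kn\cdot\frac{1-q}{1+q},
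\]
a product of two factors that are each at most $1$. Let $n$ be large and put $k_0=\lfloor n(C-\eta)\rfloor$. By Lemma~\ref{lem:threshold},
\begin{equation}\label{eq:good}
G(k_0)=C-O(\eta).
\end{equation}
If $k/n\ge C+\eta$, which is possible only when $\cP>0$, the same lemma gives
\begin{equation}\label{eq:bad}
G(k)\le\frac{1-q}{1+q}=\frac{C}{1+\cP}+O(\eta).
\end{equation}
This is less than $G(k_0)$, so no such $k$ is optimal. Hence
\begin{equation}\label{eq:chain}
C-O(\eta)\le G(\sK(n))\le\frac{\sK(n)}{n}<C+\eta .
\end{equation}
Both middle terms are therefore $C+O(\eta)$, and the main theorem is proved.

\begin{theorem}\label{thm:main}
Fix a stationary $\GE$ channel with $\alpha+\beta>0$ and $\cP<1$. In \eqref{eq:mds}, take either $q=\tilde q$, as in \cite{SM}, or $q=q_r$ with any choice of position $r$ for each $k$ and $n$. As $n\to\infty$, every minimizer satisfies
\[
\sK(n)=n(1-\cP)+O(n^{2/3}),
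\]
and the minimum value is
\[
\Delta^\star_{\MDS}=\frac{K\ell}{2\big(1-\cP+O(n^{-1/3})\big)} .
\]
\end{theorem}

The coding gain is the uncoded age divided by the coded age. (The ratio is printed the other way up in \cite[Corollary~3]{SM}.) By \eqref{eq:unc}, the gain at dimension $k$ equals $(1+\cP)G(k)/C$, so \eqref{eq:chain} also determines its maximum.

\begin{corollary}\label{cor:gain}
Under the assumptions of Theorem~\ref{thm:main},
\[
\mathscr G_c=\frac{\Delta_{\Unc}}{\Delta^\star_{\MDS}}=1+\cP+O(n^{-1/3}).
\]
\end{corollary}

The argument also applies to the actual age. Because the model requires $k$ to divide $K$, we compare codes through $\Delta_i/K$. When the same $K$ is used for all $k$, this amounts to comparing the ages themselves.

\begin{corollary}\label{cor:actual}
Suppose also that the channel is aperiodic. For each $k\le n$, choose any $K=\lambda k$ with $\lambda\ge\lambda_0$, and any source $i$. Put $\theta=n^{-1/3}+1/\lambda_0$. For large $n$ and $\lambda_0$, every $k$ that minimizes $\Delta_i/K$ satisfies
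\[
\frac kn=1-\cP+O(\theta),\qquad
\Delta_i=\frac{K\ell}{2\big(1-\cP+O(\theta)\big)} .
\]
Its gain over the uncoded system with the same $K$ is $1+\cP+O(\theta)$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:age}, $K\ell/(2\Delta_i)=G(k)+O(1/\lambda_0)$ uniformly in $k$. Comparison with $k_0$ shows that a minimizer has $G(k)\ge C-O(\theta)$. By \eqref{eq:bad}, it cannot have $k/n\ge C+\eta$. Thus $C-O(\theta)\le G(k)\le k/n<C+\eta$, which gives the rate and the age. Lemma~\ref{lem:unc} then gives the gain, since $K\ge\lambda_0$.
\end{proof}

Finally, \cite{SM} writes the optimal rate as $1-\cP-o(1)$ and the gain as $1+\cP-o(1)$. These minus signs can be read literally. To see this we use the central limit theorem for Markov chains \cite[Part~I, \S16]{chung}: for a function of a stationary irreducible finite chain, if the variance of the $n$-th partial sum is $n\sigma^2+o(n)$ with $\sigma^2>0$, then the standardized sums converge in law to a standard normal variable.

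\begin{corollary}\label{cor:sign}
Let the channel be aperiodic, with $0<\cP<1$, and take $q=\tilde q$. Then $\sK(n)<n(1-\cP)$ and $\mathscr G_c<1+\cP$ for all large $n$.
\end{corollary}
\begin{proof}
By \eqref{eq:var}, $\Var(N_n)/n\to\sigma^2=\cP C+2v\rho/(1-\rho)$. This is positive, because $v=\Var\EE[\sE_t\mid\sS_t]\le\cP C$ and $2\rho/(1-\rho)>-1$. Apply the quoted theorem to the chain $(\sS_t,\sE_t)$ on its support. For every $k\ge nC$ it gives
\[
\tilde q\ge\cP\Pr\big(N_{n-1}\le(n-1)C\big)=\cP/2+o(1).
\]
At $k=\sK(n)$, however, the ratio of the two middle terms of \eqref{eq:chain} tends to $1$, so $\tilde q\to0$. Hence $G(\sK(n))\le\sK(n)/n<C$ for large $n$, which proves both claims.
\end{proof}

\end{document}
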